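\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Ker}{Ker}
\newenvironment{prf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}
\begin{frontmatter}

\title{Minimum energy regional boundary control of time fractional
diffusion: a corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the main theorem of Ge, Chen and Kou on Riemann-Liouville diffusion
systems of order $\alpha\in(0,1]$ with finitely many actuators. It asserts that,
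under approximate controllability on a boundary region, every target has a
minimum energy control, given by the inverse of the Gramian. This is false as
stated, so it has no proof at full strength. Under the same hypothesis we prove
the formula, by one use of the Pythagorean theorem, whenever the target minus the
free response lies in the range of the Gramian. For $\alpha>1/2$ the formula
extends by closure to every reachable target. We then determine the systems for
which the original conclusion holds, and the short proof covers all of them.
They occur only in space dimension one. The rank test for strategic actuators in
the self-adjoint case is also corrected.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Regional control prescribes the final state of a distributed system on a part of
its domain only. For parabolic equations, the case where this part is a region
$\Gamma$ of the boundary was studied by Zerrik, Boutoulout and El Jai \cite{ZBE}.
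Ge, Chen and Kou \cite{GCK} carried the question over to sub-diffusion, modelled
by a Riemann-Liouville derivative of order $\alpha\in(0,1]$. Write $L$ for the
map from the control to its contribution to the final trace on $\Gamma$, and
$R=LL^*$ for the Gramian. Write $d$ for the target $z_b$ minus the free response.
Their main result \cite[Theorem 4.1]{GCK} is the following assertion.
\begin{quote}
(S) Approximate controllability on $\Gamma$ implies that each
$z_b\in H^{1/2}(\Gamma)$ is attained by a unique control of least $L^2$ norm,
namely $u^*=L^*R^{-1}d$.
\end{quote}

The argument in \cite{GCK} goes through a coercivity estimate for $R$, the
Lax-Milgram theorem and a first order optimality condition. Related results
\cite{GCK2,TET} use the Hilbert uniqueness method, with a backward fractional
equation and a new norm on its data. However, the coercivity estimate is not
proved in \cite{GCK}. It is the inequality that characterizes \emph{exact}
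controllability \cite[Proposition 2.1]{GCK}, and it does not follow from the
hypothesis.

In fact (S) is false, and we therefore do not prove it as stated. For systems
with finitely many actuators in $H^1(\Omega)$ that are approximately controllable
on $\Gamma$, we prove the following.
\begin{itemize}
\item For every $\alpha\in(0,1]$, the formula gives the unique minimum energy
control whenever $d\in\Ima R$. For $\alpha>1/2$, its closure does so for every
reachable target (Theorem \ref{main}).
\item If all targets have minimum energy controls, then $R$ is onto. So the first
result covers every system for which the conclusion of (S) is true. These systems
are characterized by two conditions: the space dimension is one, and an explicit
integral converges (Theorem \ref{sharp}).
\end{itemize}

The proof of Theorem \ref{main} takes a few lines and uses no coercivity,
completion, backward equation or differentiation of the cost. Its idea is the
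classical orthogonality argument for least norm solutions \cite{KHN,Lue,Zab},
which Mozyrska and Torres \cite{MT} applied to finite dimensional fractional
systems with a modified energy. The closure in the theorem is the usual
pseudoinverse of $L$. We claim no novelty for these ideas. The point is that the
first part needs no continuity of $L$, which can fail for $\alpha\le1/2$, and
that it already yields every true case of (S). Likewise, compactness as an
obstruction to exact controllability is due to Triggiani \cite{Tri}; see
\cite{POP} for integral and fractional equations. We adapt it so that $L$ may be
unbounded.

Section \ref{s2} fixes the setting and gives a first counterexample. Section
\ref{s3} corrects the rank test of \cite{GCK} and constructs a system which
refutes (S) for every $\alpha$. Section \ref{s4} contains the two theorems
above, whose proofs do not depend on Section \ref{s3}.

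\section{Regional boundary controllability}\label{s2}

\subsection{Problem statement}

Let $\Omega\subset\R^n$ be a bounded smooth domain and let $\Gamma$ be a nonempty
relatively open subset of $\partial\Omega$. We use the real Hilbert spaces
\[
Z=H^1(\Omega),\qquad Y=H^{1/2}(\Gamma),\qquad U=L^2(0,b;\R^p).
\]
The trace $\gamma$ followed by the restriction $p_\Gamma$ is a bounded surjection
$C=p_\Gamma\gamma:Z\to Y$. The space $Y$ is finite dimensional exactly when
$n=1$. The system is
\begin{equation}\label{sys}
{}_0D_t^\alpha z(t)=Az(t)+Bu(t),\quad 0<t\le b,\qquad
\lim_{t\to0^+}{}_0I_t^{1-\alpha}z(t)=z_0\in Z.
\end{equation}
Here ${}_0D_t^\alpha$ and ${}_0I_t^{1-\alpha}$ are the Riemann-Liouville
derivative and integral, $A$ is the generator of a $C_0$-semigroup $\Phi$ on $Z$,
and $B:\R^p\to Z$ is linear.

For $\alpha<1$ let $\phi_\alpha$ be the M-Wright density. We need only the
standard facts \cite{MMP}
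\begin{equation}\label{mom}
\phi_\alpha\ge0,\qquad
\int_0^\infty\theta^\delta\phi_\alpha(\theta)\,d\theta
=\frac{\Gamma(1+\delta)}{\Gamma(1+\alpha\delta)}\quad(\delta\ge0).
\end{equation}
Put $d\nu=\alpha\theta\phi_\alpha(\theta)\,d\theta$. For $\alpha=1$ let $\nu$ be
the unit mass at $\theta=1$. Define
\[
K_\alpha(t)=\int_0^\infty\Phi(t^\alpha\theta)\,d\nu(\theta),\qquad
M(t)=CK_\alpha(t)B .
\]
By (\ref{mom}), $\int e^{c\theta}d\nu=\sum_{m\ge0}c^m/\Gamma(\alpha m+\alpha)$ is
finite for all $c\ge0$. Since $\Phi$ grows at most exponentially, dominated
convergence shows that $K_\alpha$ is strongly continuous on $[0,b]$, with
$K_\alpha(0)=I/\Gamma(\alpha)$. In particular $M$ is continuous in norm.

As in \cite{GCK}, the final state is given by the mild solution
\begin{equation}\label{mild}
z(b,u)=z(b,0)+Hu,\qquad
Hu=\int_0^b(b-s)^{\alpha-1}K_\alpha(b-s)Bu(s)\,ds.
\end{equation}
The free term $z(b,0)$ is written $K_\alpha(b)z_0$ in \cite{GCK} and
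$b^{\alpha-1}K_\alpha(b)z_0$ in \cite{GCK2}. Its value plays no role below.

For $\alpha\le1/2$ the integral in (\ref{mild}) need not exist for all $u\in U$
(compare the discussion in \cite{CEM}). Since $\Ima B$ is finite dimensional,
$\|K_\alpha(t)z\|$ is comparable to $\|z\|$ for $z\in\Ima B$ and small $t$. Hence
$Hu$ exists as a Bochner integral exactly for $u$ in the linear space
\[
\D=\Big\{u\in U:\ \int_0^b(b-s)^{\alpha-1}\|Bu(s)\|\,ds<\infty\Big\}.
\]
This space contains all bounded controls. Let $L=CH:\D\to Y$. If $\alpha>1/2$,
the Cauchy-Schwarz inequality shows that $\D=U$ and that $L$ is bounded.

For $y\in Y$ define the integrable function
$(L^*y)(s)=(b-s)^{\alpha-1}M(b-s)^*y$. Taking the inner product inside the
integral gives
\begin{equation}\label{dual}
(Lu,y)_Y=\int_0^bu(s)\cdot(L^*y)(s)\,ds,\qquad u\in\D,\ y\in Y.
\end{equation}
The Gramian is $R=LL^*$, defined for those $y$ with $L^*y\in\D$. It is the
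operator $R_\Gamma$ of \cite{GCK}.

\subsection{Definition and characterization}

\begin{definition}
System (\ref{sys}) is approximately controllable on $\Gamma$ if the traces
$Cz(b,u)$, $u\in\D$, are dense in $Y$, that is, if $\Ima L$ is dense.
\end{definition}

\begin{proposition}\label{inj}
System (\ref{sys}) is approximately controllable on $\Gamma$ if and only if $L^*$
is injective.
\end{proposition}
\begin{prf}
As $\D$ contains all bounded functions, (\ref{dual}) shows that $y\perp\Ima L$ if
and only if $L^*y=0$.
\end{prf}

For a target $z_b\in Y$ put $d=z_b-Cz(b,0)$. The minimum energy problem is
\begin{equation}\label{min}
\text{minimize }\ J(u)=\|u\|_U^2\ \text{ over }\ U_b=\{u\in\D:\ Lu=d\}.
\end{equation}
We call $z_b$ \emph{reachable} if $U_b\ne\emptyset$.

\subsection{An example}\label{ex1}

Take $\alpha\le1/2$, $\Omega=(0,1)$ and $\Gamma=\{0\}$, so that $Y=\R$. Let
$A=\partial_x^2-1$ with Neumann conditions, let $p=1$, and let $Bv$ be the
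constant function $v$. Then $M(t)=\int e^{-t^\alpha\theta}d\nu(\theta)$ is
positive and continuous on $[0,b]$, so $k(s)=(b-s)^{\alpha-1}M(b-s)$ is not
square integrable. For $0<\eta<b$ put
\[
k_\eta=k\,\mathbf 1_{(0,b-\eta)},\qquad u_\eta=d\,k_\eta/\|k_\eta\|_U^2 .
\]
These controls are bounded, $Lu_\eta=d$, and
$J(u_\eta)=d^2/\|k_\eta\|_U^2\to0$ as $\eta\to0$. Thus every target is reachable,
but (\ref{min}) has no solution when $d\neq0$. This refutes (S) for
$\alpha\le1/2$.

\section{Regional strategic actuators}\label{s3}

In this section only, we make the spectral assumption of \cite[Section 3]{GCK}.
The operator $A$ is self-adjoint, and $Z$ has an orthonormal basis $\xi_{jk}$
($j\ge1$, $1\le k\le r_j<\infty$) with
\[
A\xi_{jk}=-\mu_j\xi_{jk},\qquad 0<\mu_1<\mu_2<\cdots.
\]
Write $Bv=\sum_{i=1}^pv_ig_i$ with $g_i\in Z$. The actuators $g_i$ are called
\emph{$\Gamma$-strategic} if (\ref{sys}) is approximately controllable on
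$\Gamma$. Let $G_j$ be the $p\times r_j$ matrix with entries $(g_i,\xi_{jk})_Z$.
For $y\in Y$, let $y_j\in\R^{r_j}$ have entries
$(C\xi_{jk},y)_Y=(\xi_{jk},C^*y)_Z$. Finally put
$E(\tau)=\int e^{-\tau\theta}d\nu(\theta)$, so that
$K_\alpha(t)\xi_{jk}=E(\mu_jt^\alpha)\xi_{jk}$.

Statements like the next one are usually proved with the Laplace transform and
residues \cite{SY,FY}. We use the Mellin transform, under which all the modes
have a common factor.

\begin{lemma}\label{sep}
Let $c_j\in\R^p$ with $\sum_j|c_j|<\infty$. If $F(\tau)=\sum_jE(\mu_j\tau)c_j$
vanishes on $(0,b^\alpha)$, then every $c_j$ is zero.
\end{lemma}
\begin{prf}
The function $E$ is bounded and holomorphic for $\operatorname{Re}\tau>0$. Hence
so is $F$, and $F=0$ on $(0,\infty)$. For $0<\sigma<1$ the number
\[
\kappa(\sigma)=\int_0^\infty\tau^{\sigma-1}E(\tau)\,d\tau
=\Gamma(\sigma)\int_0^\infty\theta^{-\sigma}d\nu(\theta)
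\]
is positive and finite by (\ref{mom}). Fubini's theorem gives
\[
0=\int_0^\infty\tau^{\sigma-1}F(\tau)\,d\tau
=\kappa(\sigma)\sum_j\mu_j^{-\sigma}c_j .
\]
The last series is holomorphic for $\operatorname{Re}\sigma>0$, so it vanishes
for all $\sigma>0$. If $c_m$ were its first nonzero coefficient, multiplying by
$\mu_m^\sigma$ and letting $\sigma\to\infty$ would give $c_m=0$.
\end{prf}

\begin{theorem}\label{strat}
Under the spectral assumption above, for any $\alpha\in(0,1]$ and $b>0$, the
actuators are $\Gamma$-strategic if and only if
\begin{equation}\label{test}
y\in Y\ \text{ and }\ G_jy_j=0\ \text{ for all }j\quad\Longrightarrow\quad y=0.
\end{equation}
In particular they are $\Gamma$-strategic if $\operatorname{rank}G_j=r_j$ for all
$j$.
\end{theorem}
\begin{prf}
Expanding $(K_\alpha(t)g_i,C^*y)_Z$ in the basis gives
\[
M(t)^*y=\sum_jE(\mu_jt^\alpha)G_jy_j,
\]
and $\sum_j|G_jy_j|<\infty$ by the Cauchy-Schwarz inequality. By Lemma \ref{sep},
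$L^*y=0$ if and only if all $G_jy_j$ vanish. Proposition \ref{inj} now gives the
first claim. Under the rank condition, $G_jy_j=0$ for all $j$ forces $C^*y=0$,
and then $y=0$ because $C$ is onto.
\end{prf}

The rank condition is the classical test for controllability of the whole state
\cite{Sak}. In \cite[Theorem 3.1]{GCK} it is also claimed to be necessary for
controllability on $\Gamma$. The next result shows that it is not.

\begin{proposition}\label{disc}
Let $\Omega$ be the unit disc and let $A=\Delta-1$ with Neumann conditions. There
is a single actuator $g\in Z$ which is $\Gamma$-strategic for all $\Gamma$,
$\alpha$ and $b$, although $r_j\ge2$ for some $j$.
\end{proposition}
\begin{prf}
A Neumann eigenfunction with $A\xi=-\mu\xi$ satisfies
$(\xi,v)_{H^1}=\mu(\xi,v)_{L^2}$ for all $v\in Z$. So the usual eigenbasis of
$L^2(\Omega)$ is orthogonal and complete in $Z$, and the spectral assumption
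holds.

Let $\mathcal J_m$ be the Bessel function of order $m\ge0$. Its derivative has
arbitrarily large positive zeros $\rho$, and $\mathcal J_m(\rho)\ne0$ at each of
them by uniqueness for Bessel's equation. In polar coordinates, each such zero
gives the eigenfunctions $\mathcal J_m(\rho r)\cos m\vartheta$ and, for $m\ge1$,
$\mathcal J_m(\rho r)\sin m\vartheta$, with $\mu=1+\rho^2$. In particular some
$r_j$ is at least $2$.

List $1,\cos\vartheta,\sin\vartheta,\cos2\vartheta,\dots$ as $e_1,e_2,\dots$. By
taking $\rho$ larger at each step, choose normalized eigenfunctions $\zeta_l$
with distinct eigenvalues such that $\gamma\zeta_l$ is a nonzero multiple of
$e_l$. Include them in the basis, and set
\[
g=\sum_{l\ge1}2^{-l}\zeta_l .
\]
If $-\mu_j$ is the eigenvalue of $\zeta_l$, then $G_jy_j=2^{-l}(C\zeta_l,y)_Y$.
So if all $G_jy_j$ vanish, $y$ is orthogonal to the restriction to $\Gamma$ of
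every trigonometric polynomial. These polynomials are dense in
$H^{1/2}(\partial\Omega)$, hence their restrictions are dense in $Y$. Thus $y=0$,
and (\ref{test}) holds.
\end{prf}

\section{Minimum energy control}\label{s4}

We return to an arbitrary generator $A$.

\subsection{The corrected theorem}

\begin{theorem}\label{main}
Let $\alpha\in(0,1]$ and let (\ref{sys}) be approximately controllable on
$\Gamma$. Then $R$ is injective, and problem (\ref{min}) has the unique solution
\begin{equation}\label{formula}
u^*=L^*R^{-1}d,\qquad d=z_b-Cz(b,0),
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(a)] $d\in\Ima R$;
\item[(b)] $\alpha>1/2$ and $z_b$ is reachable. In this case $L^*R^{-1}$ is read
as its closure, which exists and has domain $\Ima L$.
\end{itemize}
\end{theorem}
\begin{prf}
If $Ry=0$, then $\|L^*y\|_U^2=(Ry,y)_Y=0$ by (\ref{dual}), so $y=0$ by
Proposition \ref{inj}.

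It now suffices to show that $u^*\in U_b$ and $u^*\perp\Ker L$. For then every
$u\in U_b$ has $u-u^*\in\Ker L$, and
\[
J(u)=J(u^*)+\|u-u^*\|_U^2 ,
\]
which gives both minimality and uniqueness.

(a) Write $d=Ry$. Then $u^*=L^*y\in\D$ and $Lu^*=d$. For $v\in\Ker L$,
(\ref{dual}) gives $(v,u^*)_U=(Lv,y)_Y=0$.

(b) Here $L$ is bounded on $U$, so $N=(\Ker L)^\perp$ is the closure of
$\Ima L^*$. The graph of $L^*R^{-1}$ is $\{(Lv,v):v\in\Ima L^*\}$, and its closure
is $\{(Lv,v):v\in N\}$. This is the graph of the inverse of the bijection
$L:N\to\Ima L$. Hence $u^*\in N$ and $Lu^*=d$.
\end{prf}

Reachability is clearly necessary in (b), and the example of Section \ref{ex1}
shows that the condition $\alpha>1/2$ cannot be dropped there.

\subsection{The range of validity of the original statement}

\begin{theorem}\label{sharp}
Let $\alpha\in(0,1]$. If $n\ge2$, the reachable targets form a meagre subset of
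$Y$. For any $n$, if (\ref{sys}) is approximately controllable on $\Gamma$, the
following are equivalent:
\begin{itemize}
\item[(1)] problem (\ref{min}) has a solution for every $z_b\in Y$;
\item[(2)] $\Ima R=Y$, so that Theorem \ref{main}(a) applies to every $z_b\in Y$;
\item[(3)] $n=1$ and $\int_0^bt^{2\alpha-2}\|M(t)\|\,dt<\infty$.
\end{itemize}
\end{theorem}
\begin{prf}
The set
\[
\{CK_\alpha(t)z:\ 0\le t\le b,\ z\in\Ima B,\ \|z\|\le1\}
\]
is a continuous image of a compact set, and it contains $0$. Its closed convex
hull $Q$ is compact by Mazur's theorem. For $u\in\D$ put
$m=\int_0^b(b-s)^{\alpha-1}\|Bu(s)\|\,ds$. If $m=0$ then $Lu=0$. Otherwise $Lu/m$
is the mean of the $Q$-valued function $CK_\alpha(b-s)Bu(s)/\|Bu(s)\|$ for the
probability measure $m^{-1}(b-s)^{\alpha-1}\|Bu(s)\|\,ds$, so $Lu\in mQ$. Hence
$\Ima L\subseteq\bigcup_{l=1}^\infty lQ$. If $n\ge2$, compact subsets of $Y$ are
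nowhere dense, and the first claim follows. By Baire's theorem, each of (1), (2)
and (3) therefore implies $n=1$. So we may assume $\dim Y<\infty$.

$(2)\Rightarrow(1)$: This is Theorem \ref{main}(a).

$(1)\Rightarrow(2)$: Given $d\in Y$, let $u$ solve (\ref{min}). Comparing $u$ with
$u+tv$ for $t\in\R$ and $v\in\Ker L$ shows that $u\perp\Ker L$. So the functional
$v\mapsto(v,u)_U$ on $\D$ factors through $L$. As $\dim Y<\infty$, it equals
$(Lv,y)_Y$ for some $y\in Y$. Using (\ref{dual}) with bounded $v$, we get
$u=L^*y$. Hence $d=Ry$.

$(2)\Leftrightarrow(3)$: The map $R$ is linear and injective from a subspace of
$Y$ into $Y$. So it is onto exactly when its domain is $Y$. By the definition of
$\D$, this means that for every $y\in Y$ both
\[
t^{2\alpha-2}|M(t)^*y|^2\quad\text{and}\quad t^{2\alpha-2}\|BM(t)^*y\|
\]
are integrable on $(0,b)$. The vector $M(t)^*y$ is bounded in $t$. It lies in
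$\Ima B^*=(\Ker B)^\perp$, where $\|Bv\|$ and $|v|$ are equivalent norms. So the
two conditions together say that $t^{2\alpha-2}|M(t)^*y|$ is integrable. Letting
$y$ run through a basis of $Y$ gives the equivalence with (3).
\end{prf}

The integral in (3) always converges for $\alpha>1/2$. It diverges for
$\alpha\le1/2$ whenever $CB\ne0$, since $M(0)=CB/\Gamma(\alpha)$.

\begin{corollary}
Statement (S) is false for every $\alpha\in(0,1]$.
\end{corollary}
\begin{prf}
The system of Proposition \ref{disc} is approximately controllable on $\Gamma$
and has $n=2$. By Theorem \ref{sharp}, $U_b$ is empty for a dense set of targets.
\end{prf}

\begin{remark}\rm
Assume approximate controllability on $\Gamma$.

(1) If $\alpha>1/2$, then $R$ is bounded, self-adjoint and injective, so it has
dense range. Every target is then a limit of targets to which Theorem
\ref{main}(a) applies.

(2) The restriction on $\alpha$ in Theorem \ref{main}(b) disappears if the energy
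is weighted, as is done with a different weight in \cite{MT}. Replace $J(u)$ by
$\int_0^b(b-s)^{\alpha-1}|u(s)|^2ds$. The weight is integrable and bounded below,
so the corresponding Hilbert space lies in $\D$, and $L$ is bounded on it for
every $\alpha\in(0,1]$. Its adjoint is the injective map
$y\mapsto M(b-\cdot)^*y$. With this adjoint in place of $L^*$, the proof of
Theorem \ref{main} applies unchanged to every reachable target.
\end{remark}

\section{Conclusions}

Approximate controllability on $\Gamma$ makes the Gramian injective, but it need
not make it onto. Injectivity and one orthogonality relation are enough to prove
the minimum energy formula of \cite{GCK} wherever that formula is defined. For
$\alpha>1/2$ they also give its closure on all reachable targets. The claim for
all targets holds exactly under condition (3) of Theorem \ref{sharp}. We have
assumed throughout that $B$ maps $\R^p$ into $H^1(\Omega)$, as in the setting of
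(S). Pointwise actuators are not covered.

\end{document}
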